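\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\left(#1,#2\right)_\rho}

\begin{document}

\title[A short convergence proof for a price formation scheme]{A short convergence proof for a semi-Lagrangian scheme for a price formation MFG with convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Ashrafyan and Gomes for a semi-Lagrangian discretization of a one-dimensional price formation mean-field game. The trading cost is uniformly convex, the potential and terminal cost are convex and Lipschitz, and the initial density has compact support. Discrete solutions exist and converge, along subsequences, to a weak solution in the sense of monotone operators. The proof needs neither relaxed controls nor a relation between the space and time steps. It also covers solutions of the discrete variational inequality whose value functions are locally uniformly bounded, a condition that cannot be dropped.
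\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the numerical approximation of a first-order mean-field game (MFG) of price formation. MFGs, introduced in \cite{LL,HMC}, describe equilibria among many small optimizing agents. In the model of Gomes and Sa\'ude \cite{GS}, the agents trade one commodity and interact only through its price. The model is the following.

\begin{problem}\label{pro}
Let $\Omega_T=\R\times[0,T]$. The data are a Hamiltonian $H$, a supply $Q$, a terminal cost $\bar u$, and a probability density $\bar m$. Determine $m\geq0$ and $u$ on $\Omega_T$, and $\varpi$ on $[0,T]$, such that
\begin{equation}\label{mfg}
\begin{cases}
-u_t+H(x,\varpi+u_x)=0,\\
m_t-\big(D_pH(x,\varpi+u_x)\,m\big)_x=0,\\
-\int_\R D_pH(x,\varpi+u_x)\,m\,dx=Q(t),
\end{cases}
\end{equation}
with $m(\cdot,0)=\bar m$ and $u(\cdot,T)=\bar u$.
\end{problem}

Here $m$ is the distribution of assets, $u$ is the value function, and $\varpi$ is the price that clears the market. Well-posedness was studied in \cite{GS} and duality in \cite{ABGG}. Numerical methods include the primal-dual algorithm of \cite{WFN} and the extragradient method of \cite{GG}, whose analysis is on a fixed grid.

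Building on the semi-Lagrangian (SL) scheme of \cite{CS}, Ashrafyan and Gomes \cite{AG} discretized Problem~\ref{pro}. Their main result \cite[Proposition~7.7]{AG} is subsequential convergence to a weak solution when the space step $\rho$, the time step $h$, and $\rho^2/h$ tend to zero. They introduce relaxed controls and obtain discrete solutions from Kakutani's theorem. They then view the scheme as a multivalued monotone operator and use its consistency on test triplets. This last step involves the discrete minimizers of the test function and the discrete transport along them. Their support estimate also requires $\rho/h$ to be bounded. We know of no other proof of this result. Carlini and Coscetti \cite{CC} follow the same strategy for MFGs with nonlocal couplings, which we do not treat.

Our proof rests on two observations. First, the costs in \cite{AG} are convex and the scheme preserves convexity. Hence the discrete control is unique, and one first-order condition gives both the a priori bounds and a box of prices on which Brouwer's theorem applies. Second, the inequality defining a weak solution is the sum of two inequalities that are affine in the unknowns. Each comes from the scheme by one summation by parts. We therefore never need consistency of the discrete operator, convergence of any minimizer, or a relation between $\rho$ and $h$.

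Several ingredients are borrowed. Pairing a subsolution inequality with an energy relation is standard for first-order MFGs \cite{CG}. Gomes and \"U\c{c}er \cite[Lemma~2.2]{GU} derive a variational inequality from such relations for continuous problems with local coupling, and our Lemma~\ref{lem:minty} is a discrete relative of their Theorems~1.6 and~1.8. The moving barrier in Lemma~\ref{lem:compact} is a usual finite propagation argument, used for this model in \cite[Section~2.5]{GG}. The smallness of the interpolation error near a node is familiar in SL theory \cite{FF}, and the average over velocities in Lemma~\ref{lem:sub} is a device from kinetic schemes \cite{P}. No result of these works is used in the proofs.

Sections~\ref{sec:back}--\ref{sec:disc} present the idea, the assumptions, and the scheme. Section~\ref{sec:est} contains the estimates and Section~\ref{sec:exist} the existence proof. In Section~\ref{sec:weak}, Theorem~\ref{thm:main} gives subsequential convergence of solutions of the scheme, under assumptions weaker than those of \cite{AG}.

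One point about the original statement needs care. Proposition~7.7 of \cite{AG} is worded for solutions of a discrete variational inequality, while its proof uses bounds for solutions of the scheme. In the larger class the value functions can be unbounded, so the literal compactness claim fails (Remark~\ref{rem:nec}). Theorem~\ref{thm:weak} proves the conclusion in that class whenever the value functions are locally uniformly bounded, that is, in every case where it can hold.

\section{Background}\label{sec:back}

This section is motivation only. An agent who holds $x$ and trades at rate $a$ pays $l_0(a)+\varpi a+V(x)$ per unit time. For a smooth solution, the first equation in \eqref{mfg} says that
\begin{equation}\label{idea1}
u_t+au_x+l_0(a)+\varpi a+V\geq0\qquad\text{for every constant }a,
\end{equation}
with equality at the optimal rate $\alpha=-D_pH(x,\varpi+u_x)$. Take any pair $(v,\theta)$ with $v(\cdot,T)=\bar u$. The equality case and the other two equations in \eqref{mfg} give
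\begin{equation}\label{idea2}
\iint\big(v_t+\alpha v_x+l_0(\alpha)+\theta\alpha+V\big)m
=\int(u-v)(\cdot,0)\,\bar m+\int_0^T(\theta-\varpi)Q.
\end{equation}
The bracket is at least $v_t-H(x,\theta+v_x)$, and this bound eliminates $\alpha$. The resulting inequality and \eqref{idea1} are affine in $(m,u,\varpi)$, so they are stable under weak limits. The scheme satisfies exact analogues of \eqref{idea1} and \eqref{idea2}.

\section{Main assumptions}\label{sec:hyp}

The following assumptions hold throughout. They are implied by Assumptions~1--6 of \cite{AG}.

\begin{hyp}\label{h1}
$H(x,p)=\sup_{a\in\R}\{-pa-l_0(a)-V(x)\}$, where $l_0\in C^2(\R)$ and $l_0''\geq\kappa>0$.
\end{hyp}

The supremum is attained at $a=-D_pH(x,p)=(l_0')^{-1}(-p)$, a $C^1$ function of $p$.

\begin{hyp}\label{h2}
The functions $V$ and $\bar u$ are convex and Lipschitz, and $\bar u\in C^2(\R)$.
\end{hyp}

Set $K=\Lip(\bar u)+T\Lip(V)$. The derivative $\bar u'$ is bounded, monotone, and continuous, so it is uniformly continuous.

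\begin{hyp}\label{h3}
$Q\in C([0,T])$, and $\bar m\in C^1(\R)$ is a probability density supported in $[-\bar R,\bar R]$.
\end{hyp}

\section{Discretization}\label{sec:disc}

We recall the scheme of \cite{AG}. The nodes are $x\in\rho\mathbb Z$ and $t_k=kh$, with $Nh=T$ and $N\geq2$. A subscript $k$ denotes the values at time $t_k$, and $\sum_k$ runs over $0\leq k<N$. Let $I[f]$ be the piecewise linear interpolant of a grid function $f$. For a number or a grid function $a$, set
\[
\ip fg=\rho\sum_{x\in\rho\mathbb Z}f(x)g(x),\qquad
P^af(x)=I[f]\big(x+ha(x)\big),\qquad
D^a_kv=\frac{P^av_{k+1}-v_k}{h}.
\]
The operator $P^a$ is linear, preserves order, and fixes constants. Since the hat function is even,
\begin{equation}\label{adj}
\ip{P^af}{g}=\ip{f}{P^{-a}g}\qquad\text{for constant $a$ and finitely supported $g$.}
\end{equation}

\subsection{Hamilton--Jacobi equation}
The discrete counterpart of the left side of \eqref{idea1} is
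\[
\cR^a_k[v,\theta]=D^a_kv+l_0(a)+\theta_ka+V.
\]
Given $\varpi\in\R^N$, the value function $U$ and the control $\alpha$ are defined backward in time by
\begin{equation}\label{HJ}
U_N=\bar u,\qquad 0=\cR^{\alpha_k}_k[U,\varpi]\leq\cR^a_k[U,\varpi]\quad\text{for all }a\in\R.
\end{equation}

\subsection{Continuity equation}
As in \cite{AG}, the discrete initial density has unit mass. Thus, for small $\rho$, we set $\bar m_\rho=c_\rho\bar m$ on the grid, where $\ip1{\bar m_\rho}=1$ and $c_\rho\to1$. The density is defined by
\begin{equation}\label{TR}
m_0=\bar m_\rho,\qquad \ip f{m_{k+1}}=\ip{P^{\alpha_k}f}{m_k}\quad\text{for every grid function }f.
\end{equation}
Each $m_k$ is nonnegative, finitely supported, and of unit mass. Summing in time gives, for every space-time grid function $f$,
\begin{equation}\label{tele}
\ip{f_j}{m_j}-\ip{f_0}{\bar m_\rho}=h\sum_{k<j}\ip{D_k^{\alpha_k}f}{m_k}.
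\end{equation}

\subsection{Balance condition}
The triplet $(m,U,\varpi)$ \emph{solves the scheme} if \eqref{HJ} and \eqref{TR} hold and the demand $d_k=\ip{\alpha_k}{m_k}$ satisfies
\begin{equation}\label{BAL}
d_k=Q_k,\qquad 0\leq k<N.
\end{equation}
In \cite{AG}, $\alpha_k(x)$ may be replaced by a probability measure on the set of minimizers. By Lemma~\ref{lem:bounds} that set is a single point, so the two formulations agree. Omitting the normalization of $\bar m$ amounts to replacing $m$ and $Q$ by $c_\rho m$ and $c_\rho Q$, which affects none of the arguments.

In limits, we identify grid functions with step functions on the cells $[x,x+\rho)\times[t_k,t_{k+1})$.

\section{Some properties and estimates}\label{sec:est}

We need two lemmas. The first supplies all the bounds.

\begin{lemma}\label{lem:bounds}
For every $\varpi\in\R^N$, \eqref{HJ} has a unique solution $(U,\alpha)$. Each $I[U_k]$ is convex and $K$-Lipschitz, and
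\begin{equation}\label{foc}
|\varpi_k+l_0'(\alpha_k)|\leq K,\qquad |\varpi_k+l_0'(d_k)|\leq K.
\end{equation}
If \eqref{BAL} also holds, then, with constants independent of the grid,
\begin{equation}\label{bounds}
|\varpi_k|+|\alpha_k|\leq C_0,\qquad |U_{k+1}-U_k|\leq Ch(1+|V|).
\end{equation}
\end{lemma}

\begin{proof}
Sampling and linear interpolation preserve convexity and Lipschitz bounds. Suppose that $I[U_{k+1}]$ is convex and $\lambda$-Lipschitz. The function
\[
(x,a)\mapsto I[U_{k+1}](x+ha)+h\big(l_0(a)+\varpi_ka+V(x)\big)
\]
is convex on $\R^2$, uniformly convex in $a$, and $(\lambda+h\Lip V)$-Lipschitz in $x$. So it has a unique minimizer in $a$, and its minimum is convex and $(\lambda+h\Lip V)$-Lipschitz in $x$. At the nodes these are $\alpha_k$ and $U_k$. Backward induction proves the first claims.

By optimality, $-\varpi_k-l_0'(\alpha_k)$ is a subgradient of $I[U_{k+1}]$, which gives the first bound in \eqref{foc}. The second follows because $d_k$ is an average of values of $\alpha_k$ and $l_0'$ is increasing. If $d_k=Q_k$, then \eqref{foc} yields $|\varpi_k|\leq K+|l_0'(Q_k)|$ and $|\alpha_k-Q_k|\leq2K/\kappa$. Finally, \eqref{HJ} gives $|U_{k+1}-U_k|\leq hK|\alpha_k|+h|l_0(\alpha_k)+\varpi_k\alpha_k+V|$.
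\end{proof}

The second lemma is the only consistency statement we use.

\begin{lemma}\label{lem:cons}
Let $f\in C^1(\Omega_T)$ have uniformly continuous first derivatives. As $(\rho,h)\to0$,
\[
D_k^af(x)=(f_t+af_x)(x,t_k)+o(1),
\]
uniformly in the node $(x,t_k)$ and in $a$ in bounded sets.
\end{lemma}

\begin{proof}
We have
\[
hD^a_kf(x)=\int_{t_k}^{t_{k+1}}f_t(x,s)\,ds+\int_x^{x+ha}I[f_{k+1}]'(y)\,dy.
\]
By the mean value theorem, $I[f_{k+1}]'(y)=f_x(\xi,t_{k+1})$ for some $\xi$ with $|\xi-y|\leq\rho$. So the error is at most $(1+|a|)\,\omega(h+h|a|+\rho)$, where $\omega$ is a modulus of continuity of $f_t$ and $f_x$.
\end{proof}

\section{Existence of solutions}\label{sec:exist}

Because the control is unique, a classical price adjustment argument applies. For $l_0(a)=a^2/2$, the map below is the price update in the first numerical test of \cite{AG}.

\begin{proposition}\label{prop:exist}
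The scheme has a solution.
\end{proposition}

\begin{proof}
By \eqref{foc}, the map
\[
\Psi_k(\varpi)=\varpi_k+l_0'\big(d_k(\varpi)\big)-l_0'(Q_k)
\]
takes values in the box $B=\{\varpi\in\R^N:|\varpi_k+l_0'(Q_k)|\leq K\text{ for all }k\}$. For $\varpi\in B$, \eqref{foc} confines the controls to a fixed compact interval. Hence each minimization, and each $m_k$, involves a fixed finite set of nodes. By backward induction $U_k(x)$ is continuous in $\varpi$, and so is the unique minimizer $\alpha_k(x)$. By forward induction so are $m_k$ and $d_k$. Brouwer's theorem gives a fixed point of $\Psi$ in $B$, and there $d_k=Q_k$.
\end{proof}

\section{Weak solutions}\label{sec:weak}

A \emph{test triplet} $\varphi=(\mu,v,\theta)$ consists of $\mu\in C^1_c(\Omega_T)$, $v\in C^2(\Omega_T)$, and $\theta\in C^1([0,T])$, with $\mu\geq0$, $\mu(\cdot,0)=\bar m$, and $v(\cdot,T)=\bar u$. We associate with it
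\begin{equation}\label{br}
\begin{aligned}
b&=-D_pH(x,\theta+v_x)\in C^1(\Omega_T),\\
r&=v_t-H(x,\theta+v_x)=v_t+bv_x+l_0(b)+\theta b+V.
\end{aligned}
\end{equation}

\begin{definition}\label{def:weak}
Let $m\geq0$ be a compactly supported measure on $\Omega_T$ with time marginal $dt$. Let $u$ be measurable and bounded on compact subsets of $\Omega_T$, and let $\varpi\in L^\infty(0,T)$. We call $(m,u,\varpi)$ a weak solution of Problem~\ref{pro} if, for every test triplet,
\begin{multline}\label{VI}
\iint r\mu-\int_{\Omega_T} r\,dm+\iint\big(\mu_t+(b\mu)_x\big)(v-u)\\
+\int_0^T\Big(Q-\int b\mu\,dx\Big)(\theta-\varpi)\,dt\geq0.
\end{multline}
\end{definition}

This is the inequality $\langle\mathcal A[\varphi],\varphi-w\rangle\geq0$ of \cite[Definition~7.1]{AG}, a notion that goes back to \cite{FG}. As in the proof of \cite[Proposition~7.7]{AG}, mass is normalized at each time, bounds on $u$ are local, and the support of $\mu$ is bounded uniformly in time. We require less of the test triplets than \cite{AG} does, which strengthens the conclusion.

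\subsection{Convergence}
Let $(\rho_n,h_n)\to0$, and let $(m^n,U^n,\varpi^n)$ solve the scheme. We omit $n$ inside discrete sums.

\begin{lemma}\label{lem:compact}
Along a subsequence, $U^n\to U$ locally uniformly, $\varpi^n\rightharpoonup^*\varpi$ in $L^\infty(0,T)$, and $m^n\to m$ narrowly. The measure $m$ has time marginal $dt$ and is supported in $\{|x|\leq R\}$, where $R=\bar R+C_0T$. Moreover,
\begin{equation}\label{mconv}
h\sum_k\ip{g_k}{m_k}\to\int g\,dm\qquad\text{for continuous $g$ with }|g|\leq C(1+|x|).
\end{equation}
\end{lemma}

\begin{proof}
The first two limits follow from Lemma~\ref{lem:bounds} and the Arzel\`a--Ascoli and Banach--Alaoglu theorems. The measures $h\rho\sum_{k,x}m_k(x)\delta_{(x,t_k)}$ have mass $T$, so along a subsequence \eqref{mconv} holds for some measure $m$ and all $g\in C_c(\Omega_T)$.

The function $f=(|x|-\bar R-C_0t)_+^2$ has Lipschitz derivatives, and $f_t+af_x\leq0$ for $|a|\leq C_0$. By \eqref{tele} and Lemma~\ref{lem:cons},
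\[
\max_j\ip{(|x|-R)_+^2}{m_j}\leq\max_j\ip{f_j}{m_j}\to0.
\]
This locates the support of $m$ and extends \eqref{mconv} to $g$ of linear growth. Taking $g=g(t)$ gives the marginal. Passing to step functions moves mass by at most $\rho+h$, so it does not change the narrow limit.
\end{proof}

We fix this subsequence and a test triplet. The first inequality corresponds to \eqref{idea2}.

\begin{lemma}\label{lem:energy}
We have
\begin{equation}\label{E}
\int r\,dm\leq\int(U-v)(\cdot,0)\,\bar m+\int_0^T(\theta-\varpi)Q.
\end{equation}
\end{lemma}

\begin{proof}
Only the values of $v$ near $\{|x|\leq R\}$ enter \eqref{E}. After cutting off $v-\bar u$, we may assume that $v=\bar u$ for large $|x|$. Then Lemma~\ref{lem:cons} applies to $v$, and $r$ has at most linear growth. By \eqref{HJ},
\[
\cR_k^{\alpha_k}[v,\theta]=D_k^{\alpha_k}(v-U)+(\theta_k-\varpi_k)\alpha_k.
\]
Hence \eqref{tele} and \eqref{BAL} give
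\[
h\sum_k\ip{\cR_k^{\alpha_k}[v,\theta]}{m_k}=\ip{U_0-v_0}{\bar m_\rho}+h\sum_k(\theta_k-\varpi_k)Q_k.
\]
By Lemma~\ref{lem:cons} and the definition of $H$, we have $\cR_k^{\alpha_k}[v,\theta]\geq r_k-o(1)$ uniformly. Now let $n\to\infty$ and use Lemma~\ref{lem:compact}.
\end{proof}

The second inequality corresponds to \eqref{idea1}. For later use, we prove it for any grid functions $u=u^n$ such that
\begin{equation}\label{sub}
\begin{gathered}
u_0=U_0,\qquad u_N\leq\bar u,\\
\cR_k^a[u,\varpi](x)\geq0\quad\text{for all $a\in\R$, whenever $1\leq k<N$, or $k=0$ and $\bar m(x)>0$.}
\end{gathered}
\end{equation}
By \eqref{HJ}, $u^n=U^n$ is one such choice.

\begin{lemma}\label{lem:sub}
If $u^n$ satisfies \eqref{sub} and $u^n\rightharpoonup^*u$ in $L^\infty$ on compact subsets of $\Omega_T$, then
\begin{equation}\label{S}
\iint u\big(\mu_t+(b\mu)_x\big)\leq\int\bar u\,\mu(\cdot,T)-\int U(\cdot,0)\,\bar m+\iint\big(l_0(b)+\varpi b+V\big)\mu.
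\end{equation}
\end{lemma}

\begin{proof}
Let $\eta\in C_c^\infty(\R)$ be an even probability density. Fix a constant $a$ and set $\psi=\mu\,\eta(a-b)\in C_c^1(\Omega_T)$. Then $\psi\geq0$, and $\psi(\cdot,0)$ vanishes where $\bar m$ does. So $h\sum_k\ip{\cR^a_k[u,\varpi]}{\psi_k}\geq0$. By \eqref{adj} and \eqref{sub}, this implies
\begin{multline*}
\sum_{k=1}^{N-1}\ip{u_k}{\psi_k-P^{-a}\psi_{k-1}}
\leq\ip{\bar u}{P^{-a}\psi_{N-1}}-\ip{U_0}{\psi_0}\\
+h\sum_k\ip{l_0(a)+\varpi_ka+V}{\psi_k}.
\end{multline*}
Lemma~\ref{lem:cons}, applied to $\psi(x,T-t)$ and $-a$, gives $(\psi_k-P^{-a}\psi_{k-1})/h=\psi_t+a\psi_x+o(1)$ uniformly. All supports lie in a fixed compact set. Therefore, in the limit,
\[
\iint u(\psi_t+a\psi_x)\leq\int\bar u\,\psi(\cdot,T)-\int(U\psi)(\cdot,0)+\iint\big(l_0(a)+\varpi a+V\big)\psi.
\]
Integrate in $a$; note that $\psi\equiv0$ for large $|a|$. Since
\[
\int\psi\,da=\mu,\qquad\int a\psi\,da=b\mu,\qquad\int l_0(a)\psi\,da=(l_0*\eta)(b)\,\mu,
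\]
we obtain \eqref{S} with $l_0*\eta$ in place of $l_0$. Finally, shrink the support of $\eta$ to the origin.
\end{proof}

Adding the two inequalities gives the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{h1}--\ref{h3} hold, and let $(\rho_n,h_n)\to0$. Every sequence $(m^n,u^n,\varpi^n)$ of solutions of the scheme has a subsequence along which $m^n\to m$ narrowly, $u^n\to u$ locally uniformly, and $\varpi^n\rightharpoonup^*\varpi$ in $L^\infty(0,T)$. The limit $(m,u,\varpi)$ is a weak solution of Problem~\ref{pro}.
\end{theorem}

\begin{proof}
Here $u^n=U^n$, and Lemma~\ref{lem:compact} provides the subsequence. By \eqref{br} and integration by parts,
\begin{multline*}
\iint r\mu+\iint v\big(\mu_t+(b\mu)_x\big)\\
=\int\bar u\,\mu(\cdot,T)-\int v(\cdot,0)\,\bar m+\iint\big(l_0(b)+\theta b+V\big)\mu.
\end{multline*}
Subtracting \eqref{S}, we find that the left side of \eqref{VI} is at least
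\[
\int(U-v)(\cdot,0)\,\bar m+\int_0^T(\theta-\varpi)Q-\int r\,dm.
\]
This is nonnegative by \eqref{E}.
\end{proof}

\subsection{Discrete weak solutions}
It remains to cover the larger class in which \cite[Proposition~7.7]{AG} is worded. A \emph{discrete test triplet} $\varphi=(\mu,v,\theta)$ has $\mu\geq0$ finitely supported, $\mu_0=\bar m_\rho$, each $v_k$ Lipschitz, $v_N=\bar u$, and $\theta\in\R^N$. (The condition $\mu>0$ printed in \cite[Definition~7.3]{AG} must be read as $\mu\geq0$, since $\bar m$ has compact support.) Let $b_k(x)$ be any minimizer of $a\mapsto\cR^a_k[v,\theta](x)$. The operator of \cite{AG} acts on a grid triplet $w=(m,u,\varpi)$ by
\begin{multline*}
\tfrac1h\langle A_{\rho,h}[\varphi],w\rangle=\sum_k\Big[h\ip{\cR_k^{b_k}[v,\theta]}{m_k}+\ip{u_{k+1}}{\mu_{k+1}}\\
-\ip{P^{b_k}u_{k+1}}{\mu_k}+h\varpi_k\big(Q_k-\ip{b_k}{\mu_k}\big)\Big].
\end{multline*}
A triplet $w$ with $m\geq0$ finitely supported is a \emph{discrete weak solution} if $\langle A_{\rho,h}[\varphi],\varphi-w\rangle\geq0$ for all such $\varphi$ and $b$. Admitting more tests, such as relaxed controls, can only shrink this class. The slices $u_0$ and $m_N$ do not occur in the definition. Summation by parts gives
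\begin{multline}\label{dVI}
\tfrac1h\langle A_{\rho,h}[\varphi],\varphi-w\rangle
=h\sum_k\ip{\cR_k^{b_k}[u,\varpi]}{\mu_k}-h\sum_k\ip{\cR_k^{b_k}[v,\theta]}{m_k}\\
+\ip{\bar u-u_N}{\mu_N}+\ip{u_0-v_0}{\bar m_\rho}+h\sum_k(\theta_k-\varpi_k)Q_k.
\end{multline}

\begin{lemma}\label{lem:minty}
Let $(m,u,\varpi)$ be a discrete weak solution, and let $(U,\alpha)$ solve \eqref{HJ} with price $\varpi$. After redefining $u_0$ and $m_N$, the triplet $(m,U,\varpi)$ solves the scheme and $u$ satisfies \eqref{sub}.
\end{lemma}

\begin{proof}
Set $u_0=U_0$, and define $m_N$ from $m_{N-1}$ by \eqref{TR}. We make three choices of $\varphi$.

\emph{Step 1: \eqref{sub} for $k\geq1$.} Expression \eqref{dVI} is nonnegative and affine in the free variables $\mu_k(x)\geq0$, $k\geq1$. So their coefficients are nonnegative. We can make $b_k(x)$ equal any given $a$: take $v=U$ and choose $\theta_k$ with $-\theta_k-l_0'(a)\in\partial I[U_{k+1}](x+ha)$. Hence $u_N\leq\bar u$ and $\cR^a_k[u,\varpi]\geq0$ for $1\leq k<N$. Backward induction gives $u_k\leq U_k$.

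From now on take $\mu_k=0$ for $k\geq1$, and set $g=U_1-u_1\geq0$. The variational inequality becomes
\begin{multline}\label{dVI0}
h\sum_k\ip{\cR_k^{b_k}[v,\theta]}{m_k}+\ip{P^{b_0}g}{\bar m_\rho}\\
\leq h\ip{\cR_0^{b_0}[U,\varpi]}{\bar m_\rho}+\ip{U_0-v_0}{\bar m_\rho}+h\sum_k(\theta_k-\varpi_k)Q_k.
\end{multline}

\emph{Step 2: transport and balance.} Following Minty \cite{M}, take $(v,\theta)=(U+\varepsilon z,\varpi+\varepsilon\pi)$ with $\varepsilon>0$, $z$ finitely supported, and $z_N=0$. At each node, $\cR_k^a[v,\theta]=\cR_k^a[U,\varpi]+\varepsilon e(a)$, where $e(a)=D^a_kz+\pi_ka$ is Lipschitz in $a$. Uniform convexity and the minimality of $b_k$ give
\[
\tfrac\kappa2|b_k-\alpha_k|^2\leq\cR_k^{b_k}[U,\varpi]\leq\varepsilon\big(e(\alpha_k)-e(b_k)\big).
\]
Thus $b_k=\alpha_k+O(\varepsilon)$ and $\cR_k^{b_k}[U,\varpi]=O(\varepsilon^2)$. Drop the term with $g$ in \eqref{dVI0}, divide by $\varepsilon$, and let $\varepsilon\to0$:
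\[
\ip{z_0}{\bar m_\rho}+h\sum_k\ip{D_k^{\alpha_k}z}{m_k}+h\sum_k\pi_k\big(\ip{\alpha_k}{m_k}-Q_k\big)\leq0.
\]
The left side is linear in $(z,\pi)$, so it vanishes identically. This gives \eqref{TR} and \eqref{BAL}.

\emph{Step 3: \eqref{sub} for $k=0$.} Let $\gamma$ be finitely supported, with $0\leq\gamma\leq sg$ for some $s\in(0,1)$. Take $\theta=\varpi$, $v_1=U_1-\gamma$, and $v_k=U_k$ for $k\neq1$. The terms with $k\geq1$ on the left of \eqref{dVI0} are nonnegative, and $m_0=\bar m_\rho$. Hence $\ip{P^{b_0}(g-\gamma)}{\bar m_\rho}\leq0$. Since $g-\gamma\geq(1-s)\gamma\geq0$, we get $P^{b_0}\gamma=0$ wherever $\bar m>0$. At those nodes, for every $a$,
\[
\cR_0^a[v,\varpi]\geq\cR_0^{b_0}[v,\varpi]=\cR_0^{b_0}[U,\varpi]\geq0.
\]
Letting $\gamma\to g$ pointwise gives $\cR_0^a[u,\varpi]\geq0$ there.
\end{proof}

\begin{theorem}\label{thm:weak}
Suppose Assumptions~\ref{h1}--\ref{h3} hold. Let $(\rho_n,h_n)\to0$, and let $(m^n,u^n,\varpi^n)$ be discrete weak solutions. Then the conclusion of Theorem~\ref{thm:main} holds for $(m^n,U^n,\varpi^n)$, where $U^n$ solves \eqref{HJ} with price $\varpi^n$.

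If the $u^n$ are uniformly bounded on compact subsets of $\Omega_T$, then along a further subsequence $u^n\rightharpoonup^*u$ in $L^\infty$ on compact sets, and $(m,u,\varpi)$ is also a weak solution of Problem~\ref{pro}.
\end{theorem}

\begin{proof}
The step function $m^n$ does not involve $m_N$, so the first claim follows from Lemma~\ref{lem:minty}. For the second, extract a weak-$*$ limit $u$ by a diagonal argument. Replacing $u_0^n$ by $U_0^n$ is a locally bounded change on $\{t<h_n\}$, so it does not alter this limit. By Lemmas~\ref{lem:minty} and~\ref{lem:sub}, $u$ satisfies \eqref{S}. The computation in the proof of Theorem~\ref{thm:main} uses only \eqref{E} and \eqref{S}, and so it gives \eqref{VI}.
\end{proof}

\begin{remark}\label{rem:mono}
We have not used the monotonicity of $A_{\rho,h}$ \cite[Lemma~7.2]{AG}, but it can be read off from \eqref{dVI}. Let $w$ also be a discrete test triplet, with minimizers $a_k$. Adding \eqref{dVI} to the same identity with $\varphi$ and $w$ exchanged shows that $\langle A_{\rho,h}[\varphi]-A_{\rho,h}[w],\varphi-w\rangle$ equals
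\[
h^2\sum_k\Big[\ip{\cR_k^{b_k}[u,\varpi]-\cR_k^{a_k}[u,\varpi]}{\mu_k}+\ip{\cR_k^{a_k}[v,\theta]-\cR_k^{b_k}[v,\theta]}{m_k}\Big]\geq0.
\]
Averaging over minimizers covers relaxed controls. In particular, solutions of the scheme are discrete weak solutions.
\end{remark}

\begin{remark}\label{rem:nec}
The bound on $u^n$ in Theorem~\ref{thm:weak} cannot be dropped. Take solutions of the scheme and add $n$ to $u_0^n$. The triplets remain discrete weak solutions, because $u_0$ does not occur in the definition. However, $\|u^n\|_{L^\infty([-1,1]\times[0,T])}\to\infty$. Weak-$*$ convergent sequences are bounded, so no subsequence converges. For the same reason, every subsequence satisfying the conclusion of \cite[Proposition~7.7]{AG} satisfies the bound in Theorem~\ref{thm:weak}.
\end{remark}

\end{document}
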